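\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\unif}{\textsf{Unif}}
\newcommand{\bern}{\textsf{Bern}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\ind}{\mathbb{I}}

\title{Making random variables unimodal by adding independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}

Let \(X\) be a real random variable. An independent \(W\) for which \(X + W\) is unimodal exists if and only if
\[
\int_0^\infty \sup_{|y| \geq x} \prob(|X - y| \leq 1) \, dx < \infty.
\]
For integrable nonconstant \(X\) with distribution function \(F\), one can give \(W\) a density proportional to \(\min(F, 1 - F)\). The infimum \(v(X)\) of the variances of all such \(W\) is found exactly for Bernoulli \(X\). For every \(\epsilon > 0\) there is a constant \(C_\epsilon\) such that every \(X\) with finite third moment satisfies
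\[
v(X) \leq (2^{-4/3} + \epsilon) \left(\mean|X - \mean X|^3\right)^{2/3} + C_\epsilon \var(X),
\]
and \(2^{-4/3}\) cannot be lowered.

\section{Introduction}

A random variable is \emph{unimodal} with mode \(m\) if, apart from a possible atom at \(m\), it has a density that increases on \((-\infty, m)\) and decreases on \((m, \infty)\). (Monotonicity is always meant in the weak sense.) For such variables, Chebyshev's bound can be multiplied by \(4/9\) at \(\sqrt{8/3}\) or more standard deviations (Vysochanskii and Petunin 1980).

Huber (2021) carries bounds of this kind over to the integers by adding noise. If \(X\) is integer valued and the sequence \(\prob(X = i)\) is unimodal, then adding an independent uniform over an interval of length 1 produces a unimodal density, at a cost of \(1/12\) in variance. The subject here is how far that device reaches when nothing is assumed about the shape of \(X\).

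Call \(W\) a \emph{smoother} of \(X\) if \(W\) is independent of \(X\) and \(X + W\) is unimodal. Write \(\var\) for variance, and let \(v(X)\) be the infimum of \(\var(W)\) over the smoothers with finite variance. An infimum over the empty set is \(\infty\).

\subsection{A typical problem}

The simplest case is a coin.

\begin{quote}
For \(X \sim \bern(0.1)\), find a smoother with variance as small as possible.
\end{quote}

The choice \(W \sim \unif([0, 1])\) has variance \(1/12 = 0.0833\ldots\). Suppose instead that \(W\) has density \(1.8\) on \([0, 1/2]\) and \(0.2\) on \((1/2, 1]\). On the four quarters of \([0, 2]\), the density of \(X + W\) is then \(1.62\), \(0.18\), \(0.18\), \(0.02\). So this \(W\) is also a smoother, and its variance is only \(13/300 = 0.04333\ldots\).

Two questions suggest themselves.

\begin{enumerate}
\item Which random variables have a smoother?
\item How large does the smoother have to be?
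\end{enumerate}

The closest earlier work fixes the type of noise in advance. Hasebe and Ueda (2018) proved that a normal variable of large variance is a smoother when \(\mean \exp(\epsilon X^2) < \infty\) for some \(\epsilon > 0\). They showed that this tail condition is nearly optimal, and gave analogues for two other stable laws. Brockett and Kemperman (1982) and Odlyzko and Richmond (1985) studied whether adding many independent copies of \(X\) leads to unimodality. With symmetry as the goal in place of unimodality, Kagan et al.\ (1999) found the least variance of the noise for a Bernoulli variable by linear programming duality. See Li (2026) and Madiman and Pollard (2026) for recent work on that problem. The two questions above, with the noise unrestricted, do not appear to have been treated.

The first result says that a finite mean is enough, and gives a formula.

\begin{thm}
Let \(X\) be integrable and nonconstant, with distribution function \(F\) and a median \(m\). Let \(W\) be independent of \(X\) with density
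\[
\frac{\min(F(x), 1 - F(x))}{\mean|X - m|}.
\]
Then \(X + W\) is unimodal with mode \(2m\), and for every \(r > 0\),
\[
\mean|W - m|^r = \frac{\mean|X - m|^{r + 1}}{(r + 1)\, \mean|X - m|}.
\]
When \(X \sim \bern(1/2)\) and \(m = 1/2\), no smoother has a smaller value of \(\mean|W - m|^r\).
\end{thm}

For the fair coin this \(W\) is exactly the uniform noise used by Huber.

A finite mean is not necessary, since \(X\) might be unimodal already. To state the exact condition, for \(h > 0\) and \(r \geq 0\) set
\[
f_h(x) = \frac{\prob(|X - x| \leq h)}{2h}, \qquad
\bar f_h(x) = \sup_{|y| \geq |x|} f_h(y), \qquad
J_r(h) = \int_{-\infty}^\infty |x|^r \bar f_h(x) \, dx.
\]
Here \(f_h\) is the density of \(X\) plus an independent \(\unif([-h, h])\) variable, and \(|x|^0 = 1\).

\begin{thm}
Let \(X\) be a real random variable and let \(r \geq 0\).
\begin{enumerate}
\item[(a)] There is a smoother \(W\) with \(\mean|X + W|^r < \infty\) if and only if \(J_r(1) < \infty\). It can then be chosen so that \(X + W\) is symmetric about 0. In particular, \(X\) has a smoother if and only if \(J_0(1) < \infty\).
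\item[(b)] If \(r > 0\) and 0 is a median of \(X\), then
\[
c_r \inf_{h > 0} J_r(h) \leq \inf_{W \text{ a smoother}} \mean|X + W|^r \leq C_r \inf_{h > 0} J_r(h),
\]
where the positive constants \(c_r\) and \(C_r\) depend only on \(r\).
\item[(c)] If \(X\) is integer valued, the condition in (a) is equivalent to
\[
\sum_{k = 1}^\infty k^r \max_{|i| \geq k} \prob(X = i) < \infty.
\]
It is also equivalent to the existence of an independent integer valued \(W\) such that the sequence \(\prob(X + W = i)\) is unimodal and \(\mean|X + W|^r < \infty\).
\end{enumerate}
\end{thm}

For example, if \(X\) takes its values in \(\{2, 4, 8, \ldots\}\), grouping the terms with \(2^{n - 1} < k \leq 2^n\) shows that the sum in (c) is at least \(\mean[(X/2)^{r + 1}]\). For these variables the loss of one moment in Theorem 1 cannot be avoided. The St.\ Petersburg variable, with \(\prob(X = 2^n) = 2^{-n}\), has no smoother at all. The variable with \(\prob(X = 2^n) = 7 \cdot 8^{-n}\) has finite variance and has smoothers, but \(v(X) = \infty\).

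The problem for coins has an exact solution.

\begin{thm}
Let \(X \sim \bern(p)\) with \(0 < p \leq 1/2\). Let \(u\) be the unique solution in \([1 + \sqrt 3, \infty)\) of
\[
\frac{4(u + 1)}{u^3(u - 2)} = \frac{p}{1 - p}.
\]
Then
\[
v(X) = \left(\frac{u}{u^2 + 2}\right)^2.
\]
This value is attained by the density proportional to 1 on \([0, h]\) and to \(p/(1 - p)\) on \((h, 1]\), where \(h = 2(u + 1)/(u^2 + 2)\). As \(p \to 0\), \(v(X)/p^{2/3} \to 2^{-4/3}\).
\end{thm}

So a rare event of probability \(p\) needs noise with variance of order \(p^{2/3}\), far more than its own variance. The last result shows that, up to terms controlled by the variance, rare coins are the worst case for a given third moment.

\begin{thm}
There is an absolute constant \(C\) such that every \(X\) with \(\beta = \mean|X - \mean X|^3 < \infty\) satisfies \(v(X) \leq C\beta^{2/3}\). Moreover, for every \(\epsilon > 0\) there is a constant \(C_\epsilon\) such that every such \(X\) satisfies
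\[
v(X) \leq (2^{-4/3} + \epsilon) \beta^{2/3} + C_\epsilon \var(X).
\]
This statement is false if \(2^{-4/3}\) is replaced by a smaller number.
\end{thm}

The best value of \(C\) is not determined here. In all of the proofs, \(\mu\) is the law of \(X\) and \(*\) is convolution.

\section{Proof of Theorem 1}

The construction works because of a difference of two squares. The claim about the fair coin needs the following fact, which is used again for Theorem 3.

\begin{lemma}\label{coin}
Let \(W\) be a smoother of \(X \sim \bern(p)\), where \(0 < p \leq 1/2\). Then \(W\) has a density \(w\), and \(X + W\) has a density \(f\), such that \(f(x) = (1 - p)w(x) + p\,w(x - 1)\) almost everywhere, and for almost every \(y\),
\[
f(x) \geq p\,w(y) \quad \text{for all } x \in [y, y + 1].
\]
\end{lemma}

\begin{proof}
An atom of \(W\) would give \(X + W\) two atoms, which unimodality forbids. So neither \(W\) nor \(X + W\) has an atom, and \(X + W\) has a density \(f\) that increases and then decreases (take \(f = \infty\) at the mode). Since \((1 - p)\prob(W \in A) \leq \prob(X + W \in A)\), the variable \(W\) also has a density, and the formula for \(f\) follows. For almost every \(y\), both \(f(y)\) and \(f(y + 1)\) are at least \(p\,w(y)\). The same bound then holds between these two points.
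\end{proof}

\begin{proof}[Proof of Theorem 1]
Translate so that \(m = 0\). By splitting any atom at 0, write \(\mu = \mu_- + \mu_+\), where \(\mu_-\) is carried by \((-\infty, 0]\), \(\mu_+\) is carried by \([0, \infty)\), and each has mass \(1/2\). Checking \(x < 0\) and \(x \geq 0\) separately gives
\[
w(x) := \min(F(x), 1 - F(x)) = (\mu_- - \mu_+)((-\infty, x]).
\]
Convolving with \(\mu_- + \mu_+\), the cross terms cancel:
\[
(\mu * w)(x) = (\mu_- * \mu_- - \mu_+ * \mu_+)((-\infty, x]).
\]
The measure \(\mu_- * \mu_-\) is carried by \((-\infty, 0]\), and \(\mu_+ * \mu_+\) by \([0, \infty)\). So \(\mu * w\) increases on \((-\infty, 0)\) and decreases on \((0, \infty)\).

Since \(w(x) = \prob(X \leq x)\) for \(x < 0\) and \(w(x) = \prob(X > x)\) for \(x \geq 0\), Tonelli's theorem gives \(\int |x|^r w(x)\,dx = \mean|X|^{r + 1}/(r + 1)\) for all \(r \geq 0\). This yields both the normalizing constant and the moments.

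Now let \(W\) be any smoother of a fair coin, and let \(w\) denote its density. Integrating the bound of Lemma \ref{coin} over \(x \in [y, y + 1]\) gives
\[
w(y) \leq \prob(y - 1 \leq W \leq y + 1) \leq 1
\]
for almost every \(y\). Hence \(\prob(|W - 1/2| > t) \geq \max(1 - 2t, 0)\) for all \(t \geq 0\). Equality holds for \(\unif([0, 1])\), which is the smoother in the statement, so that smoother minimizes \(\mean|W - 1/2|^r\).
\end{proof}

\section{Proof of Theorem 2}

In this section \(C_r\) is a constant that depends only on \(r\) and may change from line to line. There are three steps.

\begin{enumerate}
\item[1)] If \(X + W\) is unimodal, its local probabilities dominate the envelope \(\bar f_h\).
\item[2)] If the envelope is small, then \(\mu\) is close to a point mass at low frequencies, with an error that has a small symmetric decreasing majorant.
\item[3)] That majorant can be used to build a unimodal density that stays nonnegative when deconvolved by \(\mu\).
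\end{enumerate}

The first step uses a standard property of unimodal laws.

\begin{lemma}\label{window}
If \(Y\) is unimodal and \(a > 0\), then \(G(y) = \prob(|Y - y| \leq a)\) increases and then decreases.
\end{lemma}

\begin{proof}
Let \(m\) be the mode. Then \(G\) increases on \((-\infty, m - a]\) and decreases on \([m + a, \infty)\). On \([m - a, m + a]\), the function \(\prob(Y \leq y + a)\) is continuous and concave, and \(\prob(Y < y - a)\) is continuous and convex. So their difference \(G\) is continuous and concave there.
\end{proof}

\begin{lemma}\label{necessary}
Let \(W\) be a smoother and \(Y = X + W\). If \(t > 0\) satisfies \(\prob(|Y| \leq t) \geq 3/4\) and \(\prob(|W| \leq t) \geq 1/2\), then for all \(r \geq 0\),
\[
J_r(t) \leq 3(3t)^r + 8\,\mean[(|Y| + 2t)^r].
\]
\end{lemma}

\begin{proof}
Let \(G(y) = \prob(|Y - y| \leq 2t)\). By independence, \(G(y) \geq \prob(|X - y| \leq t)/2\), so \(f_t \leq G/t\). Also \(G(0) \geq 3/4\), while \(G(y) \leq 1/4\) for \(|y| > 3t\). By Lemma \ref{window}, \(G\) increases on \((-\infty, -3t)\) and decreases on \((3t, \infty)\). Hence
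\[
\bar f_t(x) \leq \frac{G(x) + G(-x)}{t} \quad \text{for } |x| > 3t.
\]
On this range use \(\int |x|^r G(x)\,dx \leq 4t\,\mean[(|Y| + 2t)^r]\). On \([-3t, 3t]\) use \(\bar f_t \leq 1/(2t)\).
\end{proof}

For the second step, call a function \emph{symmetric decreasing} if it is nonnegative, even, and decreasing on \([0, \infty)\). The convolution of two bounded integrable symmetric decreasing functions is again symmetric decreasing (Wintner 1938). Fix a real Schwartz function \(k\) whose Fourier transform \(\hat k\) equals 1 on \([-1, 1]\), and put
\[
\Delta = k - k * \mu.
\]

\begin{lemma}\label{majorant}
There is an absolute constant \(c > 0\) with the following property. If \(h \leq 1/2\) and
\[
\eta := \int \min(|x|, 1) \bar f_h(x)\,dx \leq c,
\]
then \(|\Delta| \leq g\) for a bounded symmetric decreasing \(g\) with \(0 < \int g \leq 1/4\) and \(\int |x|^r g(x)\,dx \leq C_r(1 + J_r(h))\) for all \(r \geq 0\).
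\end{lemma}

\begin{proof}
The function
\[
K(x) = \sup_{|y| \geq |x| - 1} \left(|k(y)| + |k'(y)|\right)
\]
is bounded and symmetric decreasing, and it decays faster than any power. For \(|z| \leq 1\), the mean value theorem gives \(|k(x) - k(x - z)| \leq |z| K(x)\). For all \(z\) and all \(|a| \leq 1\),
\[
|k(x) - k(x - z)| \leq K(x) + K(x - z - a).
\]
Let \(U \sim \unif([-h, h])\) be independent of \(X\). Since \(|X| > 1\) implies \(|X + U| > 1/2\),
\[
|\Delta(x)| \leq K(x)\,\mean\min(|X|, 1) + \mean\left[K(x - X - U)\,\ind(|X + U| > 1/2)\right].
\]
Given \(X\), the event \(|X + U| \geq |X|\) has probability at least \(1/2\). So \(\mean \min(|X|, 1) \leq 2\,\mean\min(|X + U|, 1) \leq 2\eta\). The second term is at most \((K * H)(x)\), where \(H(y) = \bar f_h(\max(|y|, 1/2))\).

The function \(H\) is symmetric decreasing, \(H \leq \bar f_h\), and
\[
\int H = \bar f_h(1/2) + \int_{|y| > 1/2} \bar f_h
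\leq 4\int_{|y| \leq 1/2} |y| \bar f_h(y)\,dy + \int_{|y| > 1/2} \bar f_h \leq 4\eta.
\]
Take \(g = 2\eta K + K * H\). Then \(0 < \int g \leq 6\eta \int K\), so \(c = 1/(24 \int K)\) works. The moment bound follows from \(|x + y|^r \leq 2^r(|x|^r + |y|^r)\).
\end{proof}

The third step borrows two ideas. Inverting \(\hat\mu\) near the origin by a Neumann series is the usual route to Wiener's lemma, used here for functions with an integrable decreasing majorant, a class that goes back to Beurling (1949). Forcing positivity with a geometric series of convolution powers comes from Ruzsa and Sz\'ekely (1988) and Pomatto, Strack, and Tamuz (2020). The latter used it to produce stochastic dominance by adding noise.

\begin{lemma}\label{sufficient}
Suppose that \(0 < h \leq L/2\) and \(\int \min(|x|/L, 1) \bar f_h(x)\,dx \leq c\), with \(c\) as in Lemma \ref{majorant}. Then there is a smoother \(W\) such that \(X + W\) is symmetric about 0 and, for all \(r \geq 0\),
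\[
\mean|X + W|^r \leq C_r(L^r + J_r(h)).
\]
\end{lemma}

\begin{proof}
Replacing \(X\) and \(h\) by \(X/L\) and \(h/L\), assume \(L = 1\). Take \(g\) from Lemma \ref{majorant}, and let \(\gamma = 2\int g \in (0, 1/2]\).

Fix a nonzero real even Schwartz function \(\phi\) with \(\hat\phi\) supported in \([-1/2, 1/2]\). Let \(q_0(x)\) be the probability density proportional to \(\int_x^\infty y\,\phi(y)^2\,dy\). The integrand is odd, so \(q_0\) is a symmetric decreasing Schwartz function. The transform of \(q_0'\) vanishes outside \([-1, 1]\), and therefore so does \(\hat q_0\). Define
\[
q = \sum_{n = 0}^\infty (2g)^{*n} * q_0, \qquad w = \sum_{n = 0}^\infty \Delta^{*n} * q,
\]
where a zeroth convolution power is the unit mass at 0. Both series converge uniformly and in \(L^1\). The function \(q\) is symmetric decreasing, and \(\hat q\) vanishes outside \([-1, 1]\).

By construction \(g * q = (q - q_0)/2 \leq q/2\). Hence \(|\Delta^{*n} * q| \leq 2^{-n} q\), and
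\[
w \geq q - \sum_{n = 1}^\infty 2^{-n} q = 0.
\]
Next, \(\hat w = \hat q/(1 - \hat\Delta)\), where \(|\hat\Delta| \leq 1/4\). On \([-1, 1]\), \(1 - \hat\Delta = \hat\mu\). Outside \([-1, 1]\), both \(\hat w\) and \(\hat q\) vanish. So \(\hat\mu \hat w = \hat q\) everywhere, that is, \(\mu * w = q\). In particular \(\int w = \int q = 1/(1 - \gamma)\). An independent \(W\) with density \((1 - \gamma) w\) is therefore a smoother, and \(X + W\) has density \((1 - \gamma) q\).

This is the density of \(T_0 + T_1 + \cdots + T_N\), where all the variables are independent, \(T_0\) has density \(q_0\), the other \(T_i\) have density \(2g/\gamma\), and \(\prob(N = n) = (1 - \gamma)\gamma^n\). Since \(\gamma \leq 1/2\),
\[
\mean|X + W|^r \leq \sum_{n = 0}^\infty \gamma^n (n + 1)^r \left(\mean|T_0|^r + n\,\mean|T_1|^r\right) \leq C_r\left(1 + \gamma\,\mean|T_1|^r\right).
\]
Finally, \(\gamma\,\mean|T_1|^r = 2\int |x|^r g(x)\,dx\), which Lemma \ref{majorant} bounds.
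\end{proof}

\begin{proof}[Proof of Theorem 2]
(a) Suppose \(W\) is a smoother with \(\mean|X + W|^r < \infty\). Lemma \ref{necessary} gives \(J_r(t) < \infty\) for some \(t \geq 1\), and \(f_1 \leq t f_t\), so \(J_r(1) < \infty\). Conversely, suppose \(J_r(1) < \infty\). Then the bounded function \(\bar f_1\) is integrable. By dominated convergence, Lemma \ref{sufficient} applies with \(h = 1\) and \(L\) large.

(b) For the lower bound, let \(Y = X + W\) be unimodal with finite \(r\)th moment, and take \(t\) with \(t^r > 4\,\mean|Y|^r\). Markov's inequality gives \(\prob(|Y| > t) \leq 1/4\). As 0 is a median of \(X\),
\[
\prob(W > t) \leq 2\,\prob(Y > t) \quad \text{and} \quad \prob(W < -t) \leq 2\,\prob(Y < -t).
\]
So Lemma \ref{necessary} applies and gives \(J_r(t) \leq C_r t^r\). Let \(t^r\) decrease to \(4\,\mean|Y|^r\).

The upper bound does not use the median. Fix \(h\) with \(J_r(h) < \infty\). Since \(f_h\) is a density bounded by \(1/(2h)\), it follows that \(J_r(h) \geq h^r/(r + 1)\). Hence
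\[
\ell := ((r + 1) J_r(h))^{1/r} \geq h.
\]
For \(|y| \geq 4\ell\),
\[
\prob(|X - y| \leq \ell) \leq \int_{y - 2\ell}^{y + 2\ell} f_h \leq 4\ell\,\bar f_h(y/2).
\]
So \(\bar f_\ell(x) \leq 2\bar f_h(x/2)\) for \(|x| \geq 4\ell\). Together with \(\bar f_\ell \leq 1/(2\ell)\), this gives
\[
J_r(\ell) \leq 4(4\ell)^r + 2^{r + 2} J_r(h) \leq C_r \ell^r.
\]
Let \(s = \min(r, 1)\). Then \(\min(|x|/L, 1) \leq (\ell/L)^s \left(\ind(|x| \leq \ell) + |x/\ell|^r\right)\), so
\[
\int \min(|x|/L, 1) \bar f_\ell(x)\,dx \leq (\ell/L)^s (1 + C_r).
\]
Thus Lemma \ref{sufficient} applies with \(\ell\) in place of \(h\), and with a ratio \(L/\ell\) that depends only on \(r\). It gives a smoother with \(\mean|X + W|^r \leq C_r \ell^r\), as required.

(c) Let \(\bar p_k = \max_{|i| \geq k} \prob(X = i)\). For \(k \geq 1\) and \(k \leq |x| \leq k + 1\),
\[
\bar p_{k + 1}/2 \leq \bar f_1(x) \leq 3\bar p_{k - 1}/2,
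\]
which proves the first equivalence. Given a smoother \(W\), translate it so that it has no atom in \(\mathbb{Z} + 1/2\), and let \(W'\) be the integer nearest to \(W\). Then \(\prob(X + W' = i) = \prob(|X + W - i| \leq 1/2)\), a unimodal sequence by Lemma \ref{window}. Conversely, if \(W'\) is independent of \(X\) and integer valued, and \(\prob(X + W' = i)\) is unimodal, then adding an independent \(\unif([-1/2, 1/2])\) to \(W'\) gives a smoother, as in Huber (2021). These operations change the sum by a bounded amount, so they preserve the finiteness of its moments.
\end{proof}

\section{Proof of Theorem 3}

The lower bound comes from integrating the constraints of Lemma \ref{coin} against suitable weights. It is a duality argument in the spirit of Kagan et al.\ (1999).

\begin{proof}
Let \(\rho = p/(1 - p) \in (0, 1]\). On \([1 + \sqrt 3, \infty)\) the function \(4(u + 1)/(u^3(u - 2))\) decreases strictly from 1 to 0, so \(u\) is well defined. Set
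\[
\sigma = \frac{u}{u^2 + 2}, \qquad s = (u - 1)\sigma, \qquad t = \left(1 + \frac 2u\right)\sigma, \qquad \psi(x) = x^2 - \sigma^2.
\]
Then \(s > \sigma\), \(t > \sigma\), \(s + t = 1\), and
\begin{equation}\label{cross}
\rho\,\psi(s) = \frac{4\sigma^2(u + 1)}{u^2} = \psi(t).
\end{equation}
From \(\int_\sigma^z \psi = (z - \sigma)^2(z + 2\sigma)/3\),
\begin{equation}\label{balance}
\rho\int_\sigma^s \psi + \int_\sigma^t \psi
= \frac{4\sigma^3}{3}\left(\frac{u^3 - 3u - 2}{u^3} + \frac{3u + 2}{u^3}\right)
= \frac{4\sigma^3}{3} = -\int_{-\sigma}^\sigma \psi.
\end{equation}

For the upper bound, let \(W\) have density proportional to 1 on \([-t, \sigma]\) and to \(\rho\) on \((\sigma, s]\). This is a translate of the density in the statement. The density of \(X + W\) is proportional to \(1 - p\) on \((-t, \sigma)\), to \(p\) on \((\sigma, 1 + \sigma)\), and to \(p\rho\) on \((1 + \sigma, 1 + s)\), and it vanishes elsewhere. So \(W\) is a smoother. By \eqref{balance}, \(\mean\,\psi(W) = 0\), and hence \(\var(W) \leq \mean W^2 = \sigma^2\).

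For the lower bound, let \(W\) be any smoother with finite variance, translated to have mean 0, and let \(w\) be its density. Consider the weighted average
\[
A = \frac{3}{4\sigma^3}\int_{-\sigma}^\sigma (\sigma^2 - y^2)\,w(y)\,dy.
\]
If \(x \in [\sigma, 1 - \sigma]\) and \(|y| \leq \sigma\), then \(x \in [y, y + 1]\). Averaging the bound of Lemma \ref{coin} over \(y\) shows that for almost every \(x \in [\sigma, 1 - \sigma]\),
\[
w(x)/\rho + w(x - 1) \geq A.
\]
On this interval \(\psi(x)\) and \(\psi(x - 1) = \psi(1 - x)\) are nonnegative, so
\[
\psi(x) w(x) + \psi(x - 1) w(x - 1) \geq A \min(\rho\,\psi(x), \psi(1 - x)).
\]
By \eqref{cross} and monotonicity, the minimum is \(\rho\,\psi(x)\) for \(x \leq s\) and \(\psi(1 - x)\) for \(x \geq s\). Integrating and using \eqref{balance},
\[
\int_{\sigma \leq |x| \leq 1 - \sigma} \psi w \geq \frac{4\sigma^3}{3} A = -\int_{-\sigma}^\sigma \psi w.
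\]
Since \(\psi \geq 0\) on the rest of the line, \(\var(W) - \sigma^2 = \int \psi w \geq 0\).

As \(p \to 0\), \(u \to \infty\), \(pu^3 \to 4\), and \(\sigma u \to 1\). So \(\sigma^2/p^{2/3} \to 4^{-2/3} = 2^{-4/3}\).
\end{proof}

For the problem in the introduction, \(u = 4.3453\ldots\) and \(v(X) = 0.04330\ldots\), so the smoother given there is very nearly the best.

\section{Proof of Theorem 4}

The best smoother of a rare coin consists of a tall block, together with a low shelf that fills the gap up to the rare value. The next lemma does the same for a general \(X\) of small variance, with one shelf for each distant value. The shelves create new gaps of their own, and a geometric series fills those.

\begin{lemma}\label{rare}
If \(\mean X_n = 0\), \(\mean|X_n|^3 = 1\), and \(\var(X_n) \to 0\), then \(\limsup v(X_n) \leq 2^{-4/3}\).
\end{lemma}

\begin{proof}
Fix \(a > 0\), \(\delta > 0\), and \(\theta \in (0, 1)\). For a finite measure \(\nu\), write \(\|\nu\|\) for its mass and \(m_j(\nu) = \int |y|^j\,\nu(dy)\).

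\emph{The block.} Let \(\kappa(x) = 1/(4\delta\cosh^2(x/(2\delta)))\) be the logistic density. It has variance \(\pi^2\delta^2/3\), its derivatives are bounded, and
\begin{equation}\label{logistic}
e^{-|y|/\delta}\kappa(x) \leq \kappa(x - y) \leq e^{|y|/\delta}\kappa(x).
\end{equation}
Let \(b(x) = \int_{-a}^a \kappa(x - y)\,dy\), so that \(b'(x) = \kappa(x + a) - \kappa(x - a)\). Since \(b''(0) = 2\kappa'(a) < 0\), there is an \(x_0 > 0\) with \(b'' < 0\) on \([-2x_0, 2x_0]\). The ratio \(b'/\kappa\) is continuous and negative on \((0, \infty)\), and it tends to \(e^{-a/\delta} - e^{a/\delta} < 0\) at infinity. So for some \(c_0 > 0\),
\begin{equation}\label{slope}
b'(x) \leq -c_0\kappa(x) \quad \text{for } x \geq x_0.
\end{equation}

Choose \(d \in (0, x_0]\) with \(e^{-d/\delta} > \theta\). Nothing chosen so far depends on \(n\). Split the law of \(X_n\) as \(\mu = \mu_0 + \mu_1\), where \(\mu_0\) is the restriction to \([-d, d]\). Then \(\|\mu_1\| \to 0\) by Chebyshev's inequality, and \(m_3(\mu_1) \leq 1\). By \eqref{logistic}, for large \(n\),
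\begin{equation}\label{bulk}
\theta\kappa \leq \mu_0 * \kappa \leq \kappa/\theta.
\end{equation}

\emph{The shelves.} Let \(\lambda\) be the image of \(\mu_1\) under \(y \mapsto \sgn(y)\max(|y| - a, 0)\). For large \(n\) define
\[
\nu = \sum_{j = 0}^\infty \frac{\lambda + (1 - \theta)\mu_1}{\theta} * \left(\frac{\mu_1}{\theta}\right)^{*j},
\]
so that
\begin{equation}\label{renewal}
\theta\nu = \lambda + (1 - \theta)\mu_1 + \mu_1 * \nu.
\end{equation}
The \(j\)th term of the series is a convolution of \(j + 1\) measures, each with mass at most \(\eta = 2\|\mu_1\|/\theta\) and third absolute moment at most \(2/\theta\). So it has mass at most \(\eta^{j + 1}\) and third absolute moment at most \((2/\theta)(j + 1)^3\eta^j\). The term \(j = 0\) has third absolute moment at most \((2 - \theta)/\theta\). Since \(\eta \to 0\),
\begin{equation}\label{moments}
\|\nu\| \to 0, \qquad \limsup m_3(\nu) \leq \frac{2 - \theta}{\theta}, \qquad m_1(\nu) \leq \|\nu\|^{2/3} m_3(\nu)^{1/3} \to 0.
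\end{equation}

Let \(I_y\) be the interval with endpoints 0 and \(y\), and put
\[
S(x) = \int\!\!\int_{I_y} \kappa(x - z)\,dz\,\nu(dy) \geq 0.
\]
Then \(S'(x) = \int \sgn(y)\,(\kappa(x) - \kappa(x - y))\,\nu(dy)\). With \(\nu_-\) the restriction of \(\nu\) to \((-\infty, 0]\), this gives
\begin{equation}\label{shelf}
S' \leq \|\nu\|\kappa - \kappa * \nu + 2\kappa * \nu_-, \qquad
S' \leq \|\nu\|\kappa + \kappa * \nu, \qquad
|S''| \leq 2\|\nu\| \sup|\kappa'|.
\end{equation}

\emph{Unimodality.} Let \(w = b + S\) and \(f = \mu * w\). Take \(n\) large enough that \eqref{bulk} holds and \(\|\nu\| \leq 1 - \theta\). At every point \(x \geq 2x_0\),
\begin{align*}
\mu_0 * b' &\leq -c_0\theta\kappa, \\
\mu_1 * b' &\leq \kappa * \lambda + \|\mu_1\|\kappa, \\
\mu_0 * S' &\leq -\theta\,\kappa * \nu + 3\|\nu\|\kappa/\theta, \\
\mu_1 * S' &\leq \kappa * \left((1 - \theta)\mu_1 + \mu_1 * \nu\right).
\end{align*}
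The first line follows from \eqref{slope}, \eqref{bulk}, and \(d \leq x_0\). For the second, use \(b'(x - y) \leq \kappa(x - (y - a))\). The values \(y > a\) contribute at most \((\kappa * \lambda)(x)\), and for \(y \leq a\) this bound is at most \(\kappa(x)\). The third line follows from the first bound in \eqref{shelf}, from \eqref{bulk}, and from \((\kappa * \nu_-)(x) \leq \|\nu\|\kappa(x)\) for \(x \geq 0\). The fourth follows from the second bound in \eqref{shelf}.

Add the four lines. By \eqref{renewal}, the convolutions on the right cancel, leaving
\[
f'(x) \leq \left(-c_0\theta + \|\mu_1\| + 3\|\nu\|/\theta\right)\kappa(x).
\]
So for large \(n\), \(f' < 0\) on all of \([2x_0, \infty)\). The construction commutes with reflection about 0, so also \(f' > 0\) on \((-\infty, -2x_0]\). Finally,
\[
\sup|f'' - b''| \leq \mean|X_n| \sup|b'''| + \sup|S''| \to 0,
\]
so \(f\) is concave on \([-2x_0, 2x_0]\) for large \(n\). Hence \(f\) increases and then decreases, and \(w/\int w\) is the density of a smoother of \(X_n\).

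\emph{The variance.} The mass of \(w\) is \(2a + m_1(\nu)\), and
\[
\int x^2 w(x)\,dx = \frac{2a^3}{3} + \frac{m_3(\nu)}{3} + \frac{\pi^2\delta^2}{3}(2a + m_1(\nu)).
\]
By \eqref{moments},
\[
\limsup v(X_n) \leq \frac{a^2}{3} + \frac{2 - \theta}{6a\theta} + \frac{\pi^2\delta^2}{3}.
\]
Let \(\delta \to 0\) and \(\theta \to 1\), and take \(a = 4^{-1/3}\). The right side becomes \(a^2 = 2^{-4/3}\).
\end{proof}

\begin{proof}[Proof of Theorem 4]
A constant \(X\) has \(v(X) = 0\). Otherwise translate and scale so that \(\mean X = 0\) and \(\beta = 1\). Since \(\bar f_1(x) \leq \prob(|X| + 1 \geq |x|)/2\),
\[
J_2(1) \leq \mean[(|X| + 1)^3]/3 \leq 8/3.
\]
The upper bound in Theorem 2(b) was proved with no assumption on the median. It gives a smoother with \(\var(W) \leq \mean[(X + W)^2] \leq C\) for an absolute constant \(C\). This is the first claim.

Fix \(\epsilon > 0\). By Lemma \ref{rare}, there is a \(\tau > 0\), depending only on \(\epsilon\), such that \(\var(X) \leq \tau\) implies \(v(X) \leq 2^{-4/3} + \epsilon\). If \(\var(X) > \tau\), then \(v(X) \leq C \leq (C/\tau)\var(X)\). So \(C_\epsilon = C/\tau\) works.

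For \(X \sim \bern(p)\) with \(p \to 0\), \(\beta/p \to 1\) and \(\var(X)/p^{2/3} \to 0\), while \(v(X)/p^{2/3} \to 2^{-4/3}\) by Theorem 3. So the constant \(2^{-4/3}\) cannot be lowered.
\end{proof}

\bigskip

Beurling, A. 1949. ``On the Spectral Synthesis of Bounded Functions.'' \emph{Acta Mathematica} 81: 225--38.

Brockett, P. L., and J. H. B. Kemperman. 1982. ``On the Unimodality of High Convolutions.'' \emph{Annals of Probability} 10 (1): 270--77.

Hasebe, T., and Y. Ueda. 2018. ``Large Time Unimodality for Classical and Free Brownian Motions with Initial Distributions.'' arXiv:1710.08240.

Huber, M. 2021. ``Tail Inequalities for Restricted Classes of Discrete Random Variables.'' arXiv:2101.03452.

Kagan, A., C. L. Mallows, L. A. Shepp, R. J. Vanderbei, and Y. Vardi. 1999. ``Symmetrization of Binary Random Variables.'' \emph{Bernoulli} 5 (6): 1013--20.

Li, J. 2026. ``Symmetrization Resistance for Exponential and Geometric Distributions.'' arXiv:2607.17576.

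Madiman, M., and E. Pollard. 2026. ``Entropic Symmetrization Resistance.'' arXiv:2607.29020.

Odlyzko, A. M., and L. B. Richmond. 1985. ``On the Unimodality of High Convolutions of Discrete Distributions.'' \emph{Annals of Probability} 13 (1): 299--306.

Pomatto, L., P. Strack, and O. Tamuz. 2020. ``Stochastic Dominance Under Independent Noise.'' \emph{Journal of Political Economy} 128 (5): 1877--1900.

Ruzsa, I. Z., and G. J. Sz\'ekely. 1988. \emph{Algebraic Probability Theory}. Wiley.

Vysochanskii, D. F., and Y. I. Petunin. 1980. ``Justification of the \(3\sigma\) Rule for Unimodal Distributions.'' \emph{Theory of Probability and Mathematical Statistics} 21: 25--36.

Wintner, A. 1938. \emph{Asymptotic Distributions and Infinite Convolutions}. Edwards Brothers.

\end{document}
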